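# A Near-optimal Proximal Algorithm for Distributed Learning under Random Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Delay-tolerant algorithms are usually analyzed against worst-case delays. We determine how much wall-clock time distributed learning needs when delays are random. Worker $i$ holds a fraction $\pi_i\le 1/2$ of the data. Its jobs cannot be interrupted and have independent durations with an arbitrary known law of finite mean. Local losses are smooth and convex, and the regularizer is strongly convex. We assume a condition number $\kappa\ge 12N^2$, where $N=\max(3,1/\min_i\pi_i)$. For small $\varepsilon$, we prove that the dimension-free minimax time is $\sigma\sqrt\kappa\,\ln(1/\varepsilon)$ up to a factor $N^{o(1)}$, where $\sigma$ is an explicit function of the weights and laws. In particular, randomness can help: $M$ identical workers with exponential durations are $M^{1/2-o(1)}$ times faster than workers with constant durations of the same mean. Our algorithm evaluates at most two gradients per job and converges under all finite delays. Our lower bound covers randomized methods with any bounded number of local steps per job.

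## 1. Introduction

**Distributed learning set-up.** A master and $M$ workers cooperate to solve

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+r(x),\qquad f=\sum_{i=1}^M\pi_if_i. \tag{1}$$

The proportions $\pi_i>0$ sum to one. The convex $L$-smooth loss $f_i$ is accessible only to worker $i$, and no similarity between losses is assumed. The regularizer $r$ is public and $\mu$-strongly convex, as with the elastic net. We write $\kappa=L/\mu$ and $N=\max(3,1/\min_i\pi_i)$, so that $N\ge M$.

For this problem, Mishchenko et al. (2018) introduced `DAve-RPG`. Under arbitrary delays, it converges linearly along *epochs*, which are periods in which every worker reports twice. They let workers repeat local steps, tested the method under random stalls, and observed a speedup in $M$ well below linear. This leaves a basic question. Given uneven data and unreliable machines, what is the fastest possible convergence in seconds, and how much can local work contribute to it?

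**Contributions.** We answer this question for ill-conditioned problems ($\kappa\ge12N^2$) when job durations are independent with known laws. The answer is governed by one number $\sigma$, the *pace* of the system, defined in (3).

- We give an algorithm that reaches relative accuracy $\varepsilon$ in expected time $N^{o(1)}\sigma\sqrt\kappa\,\ln(2/\varepsilon)$, with at most two gradients per job. It still converges if the assumed laws are wrong.
- If all $\pi_i\le1/2$ and $\varepsilon$ is small, we show that every randomized method needs time of order $\sigma\sqrt\kappa\,\ln(1/\varepsilon)/\ln^6N$ in high dimension. This holds for any fixed number of local steps per job.

The pace depends on both tails of the laws. For constant durations $\bar\tau_i$, it is $(\sum_i\pi_i\bar\tau_i^2)^{1/2}$ up to a logarithm. For exponential durations with the same means, it is of order $(\max_i\pi_i\bar\tau_i^2)^{1/2}$. Thus $M$ identical exponential workers can make the progress of $M^{1/2-o(1)}$ accelerated gradient steps during one average job.

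**Outline of the paper.** Section 2 discusses earlier work. Section 3 defines the pace and the algorithm. Section 4 proves the two bounds, and Section 5 evaluates them on standard delay models.

## 2. Related work

**Stochastic and accelerated algorithms.** Without delays, a sum of $M$ functions can be minimized with about $M+\sqrt{M\kappa}$ gradients per digit of accuracy, and this is optimal (Woodworth & Srebro, 2016; Lan & Zhou, 2018). Mini-batching preserves this count for batches of size up to $\sqrt M$ (Allen-Zhu, 2017).

Our optimization scheme combines known tools: accelerated proximal steps (Lin et al., 2015), a relative error test (Monteiro & Svaiter, 2013), nested variance reduction (Zhou et al., 2018), and recursive sliding (Kovalev & Borodich, 2024). The new difficulty is that a stalled worker stays unavailable during many later steps.

**Distributed algorithms.** `DAve-RPG` needs $O(\kappa)$ epochs per digit (Mishchenko et al., 2018; 2020), and synchronous acceleration needs $O(\sqrt\kappa)$ full rounds. The closest result under random delays is ADSAGA (Glasgow & Wootters, 2020). With one function per worker, it needs $\tilde O(M+\sqrt M\kappa)$ updates per digit. Zhou et al. (2021) obtain acceleration with shared data and bounded delays.

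Keeping only the fastest answers is a familiar device (Dutta et al., 2018). Maranjyan et al. (2024) combine deadlines with reweighting, for SGD with interruptible jobs.

**Lower bounds.** Tyurin & Richtárik (2023) and Tyurin (2024) give optimal times for stochastic gradient methods. Their bounds for heterogeneous data assume smoothness of the sum only and fix the speeds in advance. Begunov & Tyurin (2026) show that synchronous SGD is nearly optimal in certain random-time models.

Arjevani & Shamir (2015) limit the value of local work in synchronous rounds, for methods obeying a span condition. We use chains as they do, random rotations as in Woodworth & Srebro (2016), and constraints inspired by the wall function of Bubeck et al. (2019). We add a convex analogue of threshold secret sharing (Shamir, 1979), so that each link of the chain needs a quorum of workers.

## 3. `Poll-NAP`: Polling with Nested Accelerated Proximal steps

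### 3.1. `Poll` communication scheme

**Jobs and delays.** At any time, the master may launch a *job* on an idle worker $i$ by sending it a message. The answer arrives after a positive duration distributed as $\tau_i$, with $\mathbb E\tau_i<\infty$. This duration is independent of the past, of the problem and of the work requested. It is not announced in advance, and the job cannot be cancelled. Workers communicate only with the master, whose computations take no time.

**Notion of pace.** Let

$$A_i(t)=\mathbb E(t-\tau_i)_+,\qquad B_i(t)=\mathbb E(\tau_i-t)_+ .$$

If jobs are launched at rate $\nu$, a window of length $t$ contains $\nu A_i(t)$ complete jobs on average, and is covered by $\nu B_i(t)$ jobs on average. For $m\ge1$, let $\theta_i(m)$ be the smallest $\theta>0$ such that

$$(1+v^2)B_i(v\theta)\le u^{-2}A_i(u\theta)\quad\text{for all }u\in[m^{-1/2},1],\ v\in[0,m^{1/2}]. \tag{2}$$

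The *pace* is

$$\sigma=\max_{\emptyset\ne S\subseteq\{1,\dots,M\}}\ \min_{i\in S}\ \sqrt{\pi_i}\;\theta_i(|S|). \tag{3}$$

Condition (2) is preserved when $\theta$ increases. From $t-\mathbb E\tau_i\le A_i(t)\le t$ and $B_i\le B_i(0)=\mathbb E\tau_i$, we get

$$\mathbb E\tau_i\le\theta_i(m)\le4m\,\mathbb E\tau_i. \tag{4}$$

Apply (3) to the set of all workers, give number $M$ to a minimizer, remove it, and repeat. This numbers the workers so that $\theta_i(i)\le\vartheta_i:=\sigma/\sqrt{\pi_i}$. By (2), there are rates $\nu_i>0$ with

$$\nu_iA_i(u\vartheta_i)\ge u^2\ \ (i^{-1/2}\le u\le1),\qquad \nu_iB_i(v\vartheta_i)\le\frac1{1+v^2}\ \ (0\le v\le i^{1/2}). \tag{5}$$

**Levels.** Until the end of Section 4.1, we rescale $F$ so that $L=1$. Set

$$\rho=e^{C_0\sqrt{\ln N\ln\ln N}},\quad K=\lceil20\sqrt\rho\ln\rho\rceil,\quad \lambda_j=\rho^{J-j}N^{-2},\quad t_j=\frac{\rho^{16}\sigma}{\sqrt{\lambda_j}},$$

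for $0\le j\le J$, where $J$ is the least integer making $\lambda_0\ge\rho^4$. For a large absolute constant $C_0$, the number $\rho$ exceeds every absolute constant we need, and

$$\max(4K,\ J,\ 1+\ln M)\le\rho,\qquad\sum_{a=0}^J(K/\sqrt\rho)^a\le\rho. \tag{6}$$

The last bound follows from $J\le5+2\ln N/\ln\rho$ and $K/\sqrt\rho\le21\ln\rho$.

Put $\zeta_{ij}=\pi_i/\lambda_j$ and $s_{ij}=\mathbb P(\tau_i\le t_j)$. At level $j$, worker $i$ has a role and a launch probability $\ell_{ij}$:

- *ignored* if $\zeta_{ij}\le\rho^{-8}/i$, with $\ell_{ij}=0$;
- *awaited* if $\zeta_{ij}\ge i$, with $\ell_{ij}=1$;
- *sampled* otherwise, with $\ell_{ij}=\min(1,\rho^8\zeta_{ij}/s_{ij})$.

For sampled workers, (5) gives $s_{ij}>0$. At level $J$, all workers are awaited.

**Phases.** Each call at level $j$ keeps its own weights $\xi_i\ge0$ and contacts only workers of positive weight. A *phase* is a poll or a call to level $j-1$, followed by a pause of length $t_j$. The pause is extended until all awaited workers are idle.

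A sampled worker is *late* if one of its jobs in the phase lasts more than $t_j$. The probability $q$ of this event depends only on $i$, $j$ and the type of phase. At the end of the phase, its weight is multiplied by

$$Z_i=\mathbf 1\{i\text{ is not late}\}/(1-q).$$

For the other workers, $Z_i=1$. Workers of positive weight are therefore idle when each phase starts.

What happens to a worker depends only on its own launch coins and durations. Hence the weights of different workers are independent martingales.

**Polls.** Given pairs of points $(c_i',c_i)$, a poll asks each worker of positive weight, independently with probability $\ell_{ij}$, for $\Delta_i=\nabla f_i(c_i')-\nabla f_i(c_i)$. It returns $\hat g=\sum_i\xi_iH_i\Delta_i$, using the weights at the start of the phase. Here $H_i=0$ for ignored workers and $H_i=1$ for awaited ones. For sampled workers,

$$H_i=\mathbf 1\{i\text{ is asked and answers within }t_j\}/(\ell_{ij}s_{ij}).$$

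### 3.2. `NAP` optimization scheme

As in `DAve-RPG`, a separate point is remembered for each worker. We call it the *anchor* $c_i$. Given weights $\xi$, anchors $c$ and a $\lambda_j$-strongly convex function $h$, level $j$ approximately minimizes

$$\Phi_\xi(y)=\sum_i\xi_i\big(f_i(y)-\langle\nabla f_i(c_i),y\rangle\big)+h(y). \tag{7}$$

♦ **P.** Adding a proximal term makes (7) $\rho$ times more strongly convex.

♦ **AP.** With extrapolation, $K$ such proximal steps reduce the error by a power of $\rho$.

♦ **NAP.** Moving the anchors changes (7) by a linear term, which a poll estimates. Each proximal step is then a problem of the same form at level $j-1$.

```
NAP_j(ξ, c, h, x):
  if j = 0: return x⁺ = argmin h, with all anchors equal to x⁺
  η = ρ^(−1/2),  β = λ_{j−1} − λ_j,  x_0 = x,  c⁰ = c
  for k = 1, …, K:
    w_k = x_{k−1}                                      if k ≤ 2
    w_k = x_{k−1} + (1−η)/(1+η) · (x_{k−1} − x_{k−2})  if k ≥ 3
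    phase: poll the pairs (c_i^{k−1}, c_i) to get ĝ_k
    ξ^k = current weights
    h_k = h + ⟨ĝ_k, ·⟩ + (β/2)‖· − w_k‖²
    phase: (x_k, c^k) = NAP_{j−1}(ξ^k, c^{k−1}, h_k, x_{k−1})
  return x_K, with anchor c_i^K if ξ_i^K > 0 and c_i otherwise
```

Every function $h$ is $r$ plus an isotropic quadratic. Level $0$ therefore costs one proximal step on $r$.

### 3.3. Full algorithm

A *full round* asks every worker for one gradient and waits for all answers.

```
Poll-NAP:
  λ = λ_J,  β = λ − μ,  η = √(μ/λ),  y = z = x⁰
  loop (one outer iteration):
    w = (y + ηz)/(1+η),  h = r + (β/2)‖· − w‖²
    x = w,  c_i = w for all i
    do 2J times:
      g = Σ_i π_i ∇f_i(c_i)                  [one full round]
      (x, c) = NAP_J(π, c, h + ⟨g, ·⟩, x)
    repeat:                                  [two full rounds]
      x⁺ = prox_h(x − ∇f(x))
      e = x − x⁺ + ∇f(x⁺) − ∇f(x),  x = x⁺
    until ‖e‖² ≤ βλ‖x − w‖²
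    z = y + (x − e/λ − y)/η,  y = x
```

## 4. Convergence analysis

**Assumption 1.** *The $f_i$ are convex and $L$-smooth, and $r$ is proper, closed and $\mu$-strongly convex. Moreover $x^0\in\operatorname{dom}r$ and $\kappa\ge12N^2$.*

We write $x^\star$ and $F^\star$ for the minimizer and minimum of $F$. The letter $C$ denotes absolute constants.

### 4.1. Upper bound for general delay laws

We first control the communication scheme.

**Lemma 1.** *A sampled worker is late in a level-$j$ phase with probability at most $2\rho^{-11}/(1+\zeta_{ij})$. In expectation, a call to $\mathrm{NAP}_J$ lasts at most $\rho^2t_J$, and a full round at most $2t_J$.*

*Proof.* We claim that

$$\ell_{ij}\le\rho^{-12}\nu_it_j. \tag{8}$$

Write $t_j=U\vartheta_i$, where $U=\rho^{16}\sqrt{\zeta_{ij}}$. For an awaited worker, $U\ge\rho^{16}$ and $\nu_i\vartheta_i\ge\nu_iA_i(\vartheta_i)\ge1$, which gives (8).

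For a sampled worker, $U\ge i^{-1/2}$. Since $A_i$ is convex with $A_i(0)=0$, (5) gives

$$\nu_it_js_{ij}\ge\nu_iA_i(t_j)\ge\min(U,U^2).$$

Also $\ell_{ij}s_{ij}\le\min(1,\rho^{-24}U^2)\le\rho^{-12}\min(U,U^2)$. This proves (8).

A level-$j$ phase contains at most $K^{j-l}$ polls of level $l$. By (8) and (6), it launches on average at most $\rho^{-11}\nu_it_j$ jobs on worker $i$. If this worker is sampled, then $\zeta_{ij}<i$ and $t_j/2\ge\sqrt{\zeta_{ij}}\,\vartheta_i$, so

$$\mathbb P(\tau_i>t_j)\le\frac{2B_i(t_j/2)}{t_j}\le\frac2{\nu_it_j(1+\zeta_{ij})}.$$

A job's duration is independent of the decision to launch it, so multiplying these two bounds proves the first claim.

The scheduled pauses in $\mathrm{NAP}_J$ total $2\sum_{l=1}^JK^{J-l+1}t_l\le2K\rho t_J$. Whenever worker $i$ is awaited, $t_j\ge\sqrt i\,\vartheta_i$. Each of its jobs thus extends the pauses by at most $B_i(\sqrt i\,\vartheta_i)\le1/(i\nu_i)$ on average. The expected total extension is at most $2K\rho^{-11}t_J\sum_i1/i\le t_J$.

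Finally, a full round lasts on average at most $t_J+\sum_iB_i(t_J)$. By (8), $B_i(t_J)\le1/(i\nu_i)\le\rho^{-12}t_J/i$. □

**Lemma 2.** *Let $\delta=\rho^{-6}$. All nonzero weights lie in $[\pi_i,2\pi_i]$, and the following hold.*

*(a) In a level-$j$ call with input weights $\xi$, we have $\operatorname{Var}\xi_i^k\le\delta\lambda_j\xi_i$. If $\xi_i>0$, then $\mathbb P(\xi_i^K=0)\le\delta$.*

*(b) If a level-$j$ poll changes the weights from $\xi$ to $\xi^+$, then, conditionally on the past,*

$$\mathbb E\Big\|\hat g-\sum_i\xi_i^+\Delta_i\Big\|^2\le\delta\lambda_j\sum_i\xi_i\|\Delta_i\|^2.$$

*Proof.* A call has $2K$ phases. By Lemma 1, it drops worker $i$ with probability $\bar q\le\rho^{-10}/(1+\zeta_{ij})$. A surviving weight grows by a factor at most $1/(1-\bar q)$, hence by at most $2$ across all levels. Also $\operatorname{Var}\xi_i^k\le2\bar q\xi_i^2\le4\rho^{-10}\lambda_j\xi_i$. This proves (a).

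The error in (b) is $\sum_i\xi_i(H_i-Z_i)\Delta_i$. Its terms are deterministic for ignored workers, and independent and centered for the others. By Cauchy–Schwarz, its mean square is at most

$$\Big(\sum_{i\text{ ignored}}\xi_i+\max_{i\text{ not ignored}}\xi_i\,\mathbb E(H_i-Z_i)^2\Big)\sum_i\xi_i\|\Delta_i\|^2.$$

The first sum is at most $2\rho^{-8}\lambda_j\sum_i1/i\le2\rho^{-7}\lambda_j$. If $\ell_{ij}=1$, then $H_i=Z_i$. Otherwise $\operatorname{Var}H_i\le\rho^{-8}/\zeta_{ij}$ and $\operatorname{Var}Z_i\le4\rho^{-11}/\zeta_{ij}$. The maximum is therefore at most $C\rho^{-8}\lambda_j$. □

The next inequality is standard. We prove it because we need it at points other than the minimizer.

**Lemma 3.** *Let $\Phi$ be $\lambda$-strongly convex, and let $0<\eta<1$, $\lambda'=\lambda/\eta^2$, $\beta=\lambda'-\lambda$ and $w=(y+\eta z)/(1+\eta)$. Suppose that $e\in\partial\Phi(y^+)+\beta(y^+-w)$ and $\|e\|^2\le\beta\lambda'\|y^+-w\|^2$. Put $z^+=y+(y^+-e/\lambda'-y)/\eta$. Then, for every $a\in\operatorname{dom}\Phi$,*

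$$\Phi(y^+)-\Phi(a)+\tfrac\lambda2\|z^+-a\|^2\le(1-\eta)\Big(\Phi(y)-\Phi(a)+\tfrac\lambda2\|z-a\|^2\Big).$$

*Proof.* Let $\bar y=(1-\eta)y+\eta a$. The function $\Phi+\frac\beta2\|\cdot-w\|^2$ is $\lambda'$-strongly convex. Completing the square and using the bound on $e$ gives

$$\Phi(\bar y)+\tfrac\beta2\|\bar y-w\|^2\ge\Phi(y^+)+\tfrac{\lambda'}2\|\bar y-y^++e/\lambda'\|^2=\Phi(y^+)+\tfrac\lambda2\|z^+-a\|^2.$$

Since $\bar y-w=\frac\eta{1+\eta}\big((a-z)+\eta(a-y)\big)$, we have

$$\beta\|\bar y-w\|^2\le\lambda(1-\eta)\big(\|z-a\|^2+\eta\|y-a\|^2\big).$$

To conclude, use $\Phi(\bar y)\le(1-\eta)\Phi(y)+\eta\Phi(a)-\frac\lambda2\eta(1-\eta)\|y-a\|^2$. □

We compare states $X=(x,c)$ and $X'=(x',c')$ through the pseudo-distance

$$d_{\lambda,\xi}(X,X')^2=\lambda\|x-x'\|^2+\sum_i\xi_i\|\nabla f_i(c_i)-\nabla f_i(c_i')\|^2.$$

A point $y$ is identified with the state whose entries all equal $y$.

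The next lemma rests on one observation. The potential in Lemma 3 is affine in the weights, so dropping late workers does not change its expectation.

**Lemma 4.** *Consider a call to $\mathrm{NAP}_j$ with input state $X$ and output state $X^+$. Let $x^\circ$ minimize (7). Conditionally on the input,*

$$\mathbb E\,d_{\lambda_j,\xi}(X^+,x^\circ)^2\le\rho^{-3}\mathcal E,\qquad\text{where }\mathcal E=d_{\lambda_j,\xi}(X,x^\circ)^2.$$

*Proof.* For $j=0$, strong convexity of $h$ gives

$$\lambda_0\|x^+-x^\circ\|\le\Big\|\sum_i\xi_i\big(\nabla f_i(x^\circ)-\nabla f_i(c_i)\big)\Big\|\le\sqrt{2\mathcal E}.$$

The output error is then at most $2(\lambda_0+2)\mathcal E/\lambda_0^2\le\rho^{-3}\mathcal E$.

Now let $j\ge1$ and assume the claim at level $j-1$. Write $\lambda=\lambda_j$, $\lambda'=\rho\lambda$, $\Phi_k=\Phi_{\xi^k}$, $d_k=d_{\lambda,\xi^k}$ and $d_k'=d_{\lambda',\xi^k}$, with $\xi^0=\xi$. Let $y_k$ be the exact minimizer of $\Phi_k+\frac\beta2\|\cdot-w_k\|^2$. Put $z_1=y_1$ and $z_k=y_{k-1}+(y_k-y_{k-1})/\eta$ for $k\ge2$. With $X_k=(x_k,c^k)$, define

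$$V_k=\mathbb E\big[\Phi_k(y_k)-\Phi_k(x^\circ)+\tfrac\lambda2\|z_k-x^\circ\|^2\big]+\delta\mathcal E,$$

$$\varepsilon_k=\mathbb E\,d_k'(X_k,y_k)^2,\qquad T_k=\mathbb E\,d_k(X_k,x^\circ)^2,$$

together with $\varepsilon_0=0$ and $T_0=\mathcal E$.

*Step 1: the potential controls the error.* The vector

$$g_k=\sum_i(\xi_i^k-\xi_i)\big(\nabla f_i(x^\circ)-\nabla f_i(c_i)\big)$$

belongs to $\partial\Phi_k(x^\circ)$. Independence of the weights and Lemma 2(a) give $\mathbb E\|g_k\|^2\le\delta\lambda\mathcal E$. By smoothness and convexity of the $f_i$, and strong convexity of $h$,

$$\Phi_k(y_k)-\Phi_k(x^\circ)\ge\langle g_k,y_k-x^\circ\rangle+\tfrac12d_k(y_k,x^\circ)^2\ge\tfrac14d_k(y_k,x^\circ)^2-\|g_k\|^2/\lambda.$$

Consequently,

$$\mathbb E[\Phi_k(y_k)-\Phi_k(x^\circ)]+\delta\mathcal E\ge\tfrac14\mathbb E\,d_k(y_k,x^\circ)^2,\qquad T_k\le2\varepsilon_k+8V_k. \tag{9}$$

*Step 2: the potential decreases.* Comparing $y_1$ with $x^\circ$ in the first proximal problem gives $V_1\le\rho\mathcal E$.

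For $k\ge2$, define $\tilde z$ by $w_k=(y_{k-1}+\eta\tilde z)/(1+\eta)$. Replacing the $x$'s by $y$'s in the formula for $w_k$ would give $\tilde z=z_{k-1}$. Hence

$$\lambda\,\mathbb E\|\tilde z-z_{k-1}\|^2\le32(\varepsilon_{k-1}+\varepsilon_{k-2}).$$

The point $y_{k-1}$ is determined before the two phases that turn $\xi^{k-1}$ into $\xi^k$. The martingale property therefore gives

$$\mathbb E[\Phi_k(y_{k-1})-\Phi_k(x^\circ)]=\mathbb E[\Phi_{k-1}(y_{k-1})-\Phi_{k-1}(x^\circ)].$$

Apply Lemma 3 to $\Phi_k$, $y_{k-1}$ and $\tilde z$, with $e=0$ and $a=x^\circ$. Then use Young's inequality with parameter $\eta/2$ and the nonnegativity in (9). We obtain

$$V_k\le(1-\eta/2)V_{k-1}+\delta\mathcal E+C\sqrt\rho\,(\varepsilon_{k-1}+\varepsilon_{k-2}). \tag{10}$$

*Step 3: the recursive calls are accurate.* Let $\tilde y_k$ be the target of the $k$-th recursive call. Up to a constant, its objective differs from that of $y_k$ by $\langle\epsilon,\cdot\rangle$, where $\epsilon$ is the poll error. Strong monotonicity and cocoercivity give $d_k'(y_k,\tilde y_k)^2\le\|\epsilon\|^2/\lambda'$. By Lemma 2,

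$$P_k:=\mathbb E\,d_k'(y_k,\tilde y_k)^2\le4\delta(T_{k-1}+\mathcal E).$$

Moreover $d_k'^{\,2}\le\rho\min(d_k^2,d_{k-1}^2)$. The claim at level $j-1$, the triangle inequality and (9) yield

$$\varepsilon_k\le2P_k+6\rho^{-3}(\rho T_{k-1}+4\rho V_k+P_k)\le C\rho^{-2}(T_{k-1}+V_k)+C\delta\mathcal E. \tag{11}$$

*Step 4: conclusion.* Let $b_k=\big(2\rho(1-\eta/4)^k+\rho^{-4}\big)\mathcal E$. We show by induction on $k\ge1$ that

$$V_k\le b_k,\qquad\varepsilon_k\le\rho^{-3/2}b_k,\qquad T_k\le10b_k.$$

We have $T_0\le b_0$, $V_1\le b_1$ and $\delta\mathcal E\le\rho^{-2}b_k$. For $k\ge2$, (10) gives $V_k\le(1-\eta/4+C/\rho)b_k\le b_k$. For $k\ge1$, (11) then gives $\varepsilon_k\le C\rho^{-2}b_k\le\rho^{-3/2}b_k$, and (9) bounds $T_k$.

Surviving workers have $\xi_i^K\ge\xi_i$, and dropped workers keep their input anchors. By Lemma 2(a), the expected output error is at most $T_K+\delta\mathcal E$. Since $(1-\eta/4)^K\le\rho^{-5}$, this is at most $31\rho^{-4}\mathcal E\le\rho^{-3}\mathcal E$. □

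**Theorem 1.** *Let Assumption 1 hold. For arbitrary finite job durations, every outer iteration of `Poll-NAP` terminates, and after $k$ of them*

$$F(y)-F^\star\le2\big(1-N/\sqrt\kappa\big)^k\big(F(x^0)-F^\star\big).$$

*Under the model of Section 3.1, each outer iteration has expected duration at most $\rho^{20}N\sigma$. Relative accuracy $\varepsilon\in(0,1)$ is thus reached in expected time at most*

$$e^{C\sqrt{\ln N\ln\ln N}}\;\sigma\sqrt\kappa\,\ln(2/\varepsilon).$$

*Proof.* The vector $e$ belongs to $\partial(f+h)(x^+)$. The first bound therefore follows from Lemma 3, applied to $F$ with $a=x^\star$.

Consider one outer iteration, and let $x^\circ$ minimize $f+h$. If $w=x^\circ$, all polls return zero, all calls return $w$, and the test passes at once. Otherwise, each pass of the final loop divides $\|x-x^\circ\|$ by at least $1+\lambda$. Since $\|e\|\le\|x-x^+\|\le2\|x-x^\circ\|$, a pass succeeds if it starts with

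$$\Upsilon:=\frac{64\|x-x^\circ\|^2}{\lambda^2\|w-x^\circ\|^2}\le1.$$

The loop thus ends after at most $2+\Upsilon/\lambda$ passes, with $\Upsilon$ evaluated on entry.

All $2J$ calls have target $x^\circ$, and the initial error is at most $2\|w-x^\circ\|^2$. Lemma 4 gives $\mathbb E\Upsilon\le128\lambda^{-3}\rho^{-6J}\le\lambda$, because $\rho^J\ge\rho^4/\lambda$. There are therefore at most three passes on average. By Lemma 1 and Wald's identity, the expected duration is at most

$$2J(\rho^2+2)t_J+12t_J\le\rho^4t_J=\rho^{20}N\sigma.\qquad□$$

### 4.2. Lower bound with multiple inner iterations

A *$p$-step method* is any randomized protocol in which each job makes at most $p$ adaptive oracle calls. A call returns the value, the gradient and a proximal point of the local loss. Messages, memory and launch decisions are unrestricted.

**Theorem 2.** *Suppose that all $\pi_i\le1/2$ and $\kappa\ge12N^2$. There is $T_0$, depending only on the weights and laws, with the following property. For every $T\ge T_0$, every $p$ and every $p$-step method in sufficiently large dimension, some problem satisfying Assumption 1 makes the output $\hat x$ at time $T$ obey*

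$$F(\hat x)-F^\star\ge\kappa^{-2}\exp\Big(-\frac{C\,T\ln^6N}{\sigma\sqrt\kappa}\Big)\big(F(x^0)-F^\star\big)$$

*with probability at least $2/3$. For identical weights and laws, the factor $\ln^6N$ can be removed.*

We first reduce optimization to collecting quorums, and then bound the time this takes.

**Quorums.** Choose $m\ge2$ disjoint groups of workers, called *players*, each of total weight at least some $\pi\ge1/N$. Fix a finite list of thresholds in $\{1,\dots,m-1\}$, and divide time into consecutive *stages*. A stage with threshold $b$ ends when $b+1$ distinct players have answered jobs launched during that stage. Define

$$\omega(b)=\sqrt{3b(m-1)/(m-b)},$$

and let $\Omega$ be the sum of $\omega(b)$ over the list.

**Lemma 5.** *Let $\kappa\ge12N^2$. Suppose that every launch policy completes all stages by time $T$ with probability at most $1/4$. Then, for every $p$-step method in large enough dimension, some problem has relative error at least*

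$$\kappa^{-2}\exp\big(-14\,\Omega/\sqrt{\pi m\kappa}\big)$$

*at time $T$, with probability at least $2/3$.*

*Proof.* *Step 1: the instance.* Give each stage two consecutive *locks*, the first with the stage's threshold and the second with threshold $1$. Number the locks $k=1,\dots,n$, with thresholds $b_k$. Put

$$\kappa_0=\pi m\kappa\le\kappa,\qquad\omega_k=\omega(b_k),\qquad\eta_k=\omega_k/\sqrt{\kappa_0+1}.$$

Since $3\le\omega_k^2\le3m^2$ and $\kappa\ge12N^2$, we have $\eta_k\le1/2$. Also $\sum_k\omega_k\le2\Omega$.

Draw uniformly random, mutually orthogonal subspaces $E_1,\dots,E_n\subset\mathbb R^d$ of dimension $d_1$, with projections $\Pi_k$. In each $E_k$, place a uniformly rotated copy of the following configuration. It consists of a unit vector $e_k$ and a centered regular simplex $\phi_{1k},\dots,\phi_{mk}$ orthogonal to $e_k$, with $\|\phi_{jk}\|=\omega_k$.

Call $e_k+\phi_{jk}$ the *share* of player $j$. The mean of $b_k$ shares has squared norm $4$. By symmetry, the projection of $e_k$ on their span is a multiple of this mean, so it has norm $1/2$.

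Set $G_1=1$ and $G_{k+1}=G_k(1-\eta_k)^3/(1+\eta_{k+1})^2$ for $k<n$. Let $c_k=\sqrt{G_k/\eta_k}$. For $0\le k\le n$, omitting terms indexed by $0$ or $n+1$, define

$$a_{jk}=c_k(1-\eta_k)(e_k-\phi_{jk})-c_{k+1}(1+\eta_{k+1})(e_{k+1}+\phi_{j,k+1}),$$

$$\delta_k=2(\kappa_0+1)\big[G_k(1-\eta_k)^2-G_{k+1}(1+\eta_{k+1})^2\big].$$

Then $\delta_k>0$ for $k\ge1$. Let $\epsilon_0=\min_{k\ge1}\delta_k/(2c_k)$. Define the convex set $\mathcal C_j$ by $\|x\|\le R$, with $R$ chosen below, and by

$$\text{link }k:\ \ \langle a_{jk},x\rangle\le\delta_k\quad(0\le k\le n),$$

$$\text{wall }k:\ \ \|\Pi_kx\|\le\langle e_k+\phi_{jk},x\rangle+\epsilon_0\quad(1\le k\le n).$$

If player $j$ has total weight $\bar\pi_j$, its workers receive the loss $\frac{\pi L}{2\bar\pi_j}\operatorname{dist}(\cdot,\mathcal C_j)^2$. All other workers receive zero. These losses are convex and $L$-smooth, and each oracle answer is determined by the projection of the query on $\mathcal C_j$. Take $r=\frac\mu2\|\cdot\|^2$ and $x^0=0$.

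*Step 2: the minimizer.* Let $x^\star=2\kappa_0\sum_kc_k\eta_ke_k$, and set

$$y_j=x^\star-\sum_ka_{jk}=2\sum_kc_k\big((\kappa_0+1)\eta_ke_k+\phi_{jk}\big).$$

Choose $R$ larger than $\|x^\star\|$ and all $\|y_j\|$, which do not depend on the dimensions. We have

$$\langle e_k\pm\phi_{jk},y_j\rangle=2(\kappa_0+1)c_k\eta_k(1\pm\eta_k),$$

so every link is tight at $y_j$. The walls hold at $y_j$ by the triangle inequality and $\omega_k\ge1$. Thus $y_j$ is the projection of $x^\star$ on $\mathcal C_j$. Since $\pi L\sum_j(x^\star-y_j)+\mu x^\star=0$, the point $x^\star$ minimizes $F$.

By telescoping, $\sum_kG_k\eta_k\le1$. Hence $F(0)-F^\star\le2\mu(\kappa_0+1)\kappa_0^2$. Any point at distance at least $\frac12\langle x^\star,e_n\rangle$ from $x^\star$ therefore has relative error at least

$$\frac{G_n\eta_n}{4(\kappa_0+1)}\ge\kappa^{-2}e^{-7\sum_k\eta_k}. \tag{12}$$

*Step 3: too few shares cannot open a lock.* A *view* $(k,Q)$, with $|Q|\le b_k$, consists of all data of the earlier locks, the subspace $E_k$, and the shares of lock $k$ held by the players in $Q$. For $j\in Q$, it determines the set $\mathcal C_j^k\supseteq\mathcal C_j$ defined by the ball, walls $1,\dots,k$ and links $0,\dots,k-1$.

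Let $y$, with $\|y\|\le R$, be a function of this view and of independent randomness. Given the view, the unknown component of $e_k$ and the later subspaces are uniformly rotated. For any $\epsilon_1>0$, Chebyshev's inequality therefore gives

$$\langle e_k,y\rangle\le\tfrac12\|\Pi_ky\|+\epsilon_1,\qquad\|\Pi_ly\|\le\epsilon_1\quad(l>k), \tag{13}$$

with probability tending to one as $d_1$ and $d/d_1$ grow. This is uniform over such functions $y$.

If also $y\in\mathcal C_j^k$, then wall $k$ and (13) imply

$$\langle e_k-\phi_{jk},y\rangle=2\langle e_k,y\rangle-\langle e_k+\phi_{jk},y\rangle\le2\epsilon_1+\epsilon_0.$$

For small $\epsilon_1$, link $k$ and all later constraints then hold. So if a projection on $\mathcal C_j^k$ satisfies (13), it is also the projection on $\mathcal C_j$.

*Step 4: simulation.* Run the method with a modified oracle. Suppose the current stage has first lock $k$, and let $Q$ be the set of players that have answered jobs launched in this stage. The master has view $(k,Q)$. A job launched now for player $j$ gets view $(k,Q\cup\{j\})$ if $|Q\cup\{j\}|\le b_k$, and view $(k+1,\{j\})$ otherwise. Its queries are answered using the corresponding truncated set.

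A job of the second kind either ends the stage when it returns, or returns after the stage has ended. Hence the master's view always contains the views of all returned jobs. In particular, a fixed view, the method's coins and the durations determine whether a given query uses that view and, if so, its projection.

There are finitely many views. The number of queries by time $T$ is bounded in probability, uniformly in $d$. A union bound in (13) shows that the modified and true runs agree, until time $T$ or the end of the last stage, with probability tending to one.

With probability at least $3/4$, the last stage is unfinished at time $T$, so the master's view has $k<n$. Apply (13) to the projection of $\hat x$ on the ball, which contains $x^\star$. This gives $\|\hat x-x^\star\|\ge\langle x^\star,e_n\rangle-\epsilon_1$. Thus (12) applies with probability at least $2/3$. By averaging, it does so for some fixed instance. □

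Next we extract from (3) a group of workers that share the same obstruction.

**Lemma 6.** *There are a set $I$ of workers and numbers $1\le\chi\le C\ln^4N$, $u\in(0,1]$, $v\in\{0\}\cup[1,\infty)$ and $\gamma>0$ with the following properties. Put $\pi=\min_{i\in I}\pi_i$, $\theta=\sigma/(2\sqrt\pi)$ and $V=\sqrt{1+v^2}$. Then $u^{-2}\le\chi|I|$ and $V^2\le2\chi|I|$, and for all $i\in I$,*

$$A_i(u\theta)\le8u^2\gamma,\qquad B_i(v\theta)\ge\frac\gamma{4V^2},\qquad\mathbb E\tau_i\ge\frac\theta{4\chi|I|}.$$

*For identical workers, one can take $\chi=1$.*

*Proof.* Let $S$ attain (3). For $i\in S$, the value $\bar\theta_i=\sigma/\sqrt{2\pi_i}$ violates (2) with $m=|S|$, at some $(u_i,v_i)$. Put

$$\gamma_i=\max\{u_i^{-2}A_i(u_i\bar\theta_i),\ u_i\bar\theta_i/2\}.$$

If the second term is larger, then $B_i(0)\ge u_i\bar\theta_i-A_i(u_i\bar\theta_i)\ge\gamma_i$, and we reset $v_i=0$. In both cases,

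$$u_i^{-2}A_i(u_i\bar\theta_i)\le\gamma_i\le(1+v_i^2)B_i(v_i\bar\theta_i),\qquad(8N)^{-1/2}\le\gamma_i/\sigma\le N.$$

Sort $S$ by the dyadic ranges of $\pi_i,u_i,v_i,\gamma_i$, treating $v_i<1$ as one range. There are at most $C\ln^4N$ classes. Let $I$ be the largest and put $\chi=|S|/|I|$. Take $u,v,\gamma$ to be the minima over $I$, replacing $v$ by $0$ if $v<1$. Since $\theta\le\bar\theta_i<\theta_i(|S|)$ on $I$, the claims follow from monotonicity and (4). □

We now choose the stages, grouped into identical *segments*.

If $m=|I|\ge2$, each worker of $I$ is a player. Set

$$b=\max(1,\lfloor u^2m/2\rfloor),\qquad D=\max(1,\lfloor m/(2V^2)\rfloor).$$

Both are at most $m/2$. Also $b\le\chi u^2m$ and $m/(4V^2)\le D\le2\chi m/V^2$. A segment consists of $\lceil V/u\rceil$ *small* stages of threshold $b$, then one *large* stage of threshold $m-D$.

If $|I|=1$, we use $m=2$ players, namely $I$ and its complement. This is allowed because $\pi\le1/2$. A segment is then one stage of threshold $1$, and we reset $V=1$.

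In both cases, a segment contributes at most $9V\sqrt{\chi m}$ to $\Omega$. The idea of the next lemma is that finishing small stages quickly takes many launches, and many launches create stalls that delay the large stages.

**Lemma 7.** *Let $\mathcal T_Z$ be the time needed to finish $Z$ segments. For all $Z$ above a bound depending only on the weights and laws, every launch policy satisfies*

$$\mathbb P\big(\mathcal T_Z\le2^{-20}ZV\theta/\chi\big)\le1/4.$$

*Proof.* If $|I|=1$, each segment contains the whole of the first job launched on that worker during the segment. The claim follows from the law of large numbers and Lemma 6.

Suppose $|I|\ge2$, and let $t=v\theta$. Choose a truncation level $\tau_{\max}$ such that, for all $i\in I$,

$$\mathbb E\big(\min(\tau_i,\tau_{\max})-t\big)_+\ge\gamma/(8V^2).$$

Consider a segment of duration $\Lambda$. Call *early* the jobs launched on $I$ during its small stages. Let $\hat\tau^1,\hat\tau^2,\dots$ be their truncated durations, in launch order, and define

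$$Y=\Lambda+\frac1D\sum_l(\hat\tau^l-\Lambda)_+.$$

An early job still running at the end of any segment covers that segment's large stage. There are thus at most $D-1$ such jobs at each segment end. Moreover, job $l$ runs for at least $(\hat\tau^l-\Lambda)_+$ after its own segment. Summing over segments gives

$$Y_1+\dots+Y_Z\le2\mathcal T_Z+\tau_{\max}. \tag{14}$$

Put $n_0=Vm\theta/(256\gamma)$. For $l\le\lfloor n_0\rfloor+1$, let $I_l$ be the indicator that the $l$-th early job exists. When $v\ge1$, also require in $I_l$ that fewer than $D$ preceding early jobs of the segment last more than $t$. Set

$$W=\sum_lI_l(\hat\tau^l-t)_+.$$

We have $W\le8DY$. If $v\ge1$, this holds because $W$ has at most $D$ nonzero terms. If $v=0$, each worker's early jobs, except its last, fit inside the segment. Then $W\le2m\Lambda+\sum_l(\hat\tau^l-\Lambda)_+$, and $m\le4D$. Therefore

$$X:=\max\{\min(\Lambda,V\theta/4),\ W/(8D)\}\le Y,$$

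and $X$ is bounded by a constant depending only on the weights and laws.

Condition on the history before the segment, including the durations of all jobs already launched. If $\mathbb P(\Lambda\le V\theta/4)\le1/2$, then $\mathbb EX\ge V\theta/8$.

Suppose instead that this probability exceeds $1/2$. Call a job *short* if it lasts at most $u\theta/2$. This has probability at most $2A_i(u\theta)/(u\theta)\le16u\gamma/\theta$. The first $\lfloor n_0\rfloor$ early jobs thus include at most $Vum/16$ short jobs on average.

When $\Lambda\le V\theta/4$, at least half of the small stages last at most $u\theta/2$. This requires at least $\frac V{2u}(b+1)\ge Vum/4$ short early jobs. By Markov's inequality, with probability at least $1/4$, we have $\Lambda\le V\theta/4$ and more than $\lfloor n_0\rfloor$ early jobs.

On this event all $I_l$ equal one. Indeed, if $v\ge1$, then $\Lambda\le t$, so at most $D-1$ early jobs last more than $t$. Since $I_l$ is determined before the $l$-th duration is drawn,

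$$\mathbb EW\ge\frac{n_0}4\cdot\frac\gamma{8V^2}.$$

In both cases we obtain $\mathbb EX\ge2^{-17}V\theta/\chi$. For segments that never start, set $X=V\theta/4$. Azuma's inequality and (14) finish the proof. □

*Proof of Theorem 2.* Take $Z=\lceil2^{20}\chi T/(V\theta)\rceil$ segments. For $T\ge T_0$, Lemma 7 verifies the hypothesis of Lemma 5, and

$$\frac{14\,\Omega}{\sqrt{\pi m\kappa}}\le\frac{126\,ZV\sqrt\chi}{\sqrt{\pi\kappa}}\le\frac{C\chi^{3/2}T}{\sigma\sqrt\kappa}.\qquad□$$

### 4.3. Minimax time

Let $T_p^\star(\varepsilon)$ be the infimum of the times by which a $p$-step method can reach relative accuracy $\varepsilon$ with probability at least $1/2$, on every problem and in every dimension. Theorems 1 and 2, with Markov's inequality, give our main conclusion.

**Corollary 1.** *Suppose that all $\pi_i\le1/2$ and $\kappa\ge12N^2$. For every $p\ge2$ and every $\varepsilon$ below a threshold depending on $\kappa$, the weights and the laws,*

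$$\frac1{C\ln^6N}\ \le\ \frac{T_p^\star(\varepsilon)}{\sigma\sqrt\kappa\,\ln(1/\varepsilon)}\ \le\ e^{C\sqrt{\ln N\ln\ln N}}.$$

## 5. Examples

The table gives the pace up to constants, which may depend on the shape parameters. The last three rows concern $M$ identical workers with $\pi_i=1/M$.

| Duration law | $\theta_i(m)$ | Pace $\sigma$ |
|---|---|---|
| Constant $\bar\tau_i$ | $\bar\tau_i\sqrt m$ | $(\sum_i\pi_i\bar\tau_i^2)^{1/2}$, within $\sqrt{1+\ln M}$ |
| Exponential, mean $\bar\tau_i$ | $\bar\tau_i$ | $\max_i\sqrt{\pi_i}\,\bar\tau_i$ |
| $t_0+\mathrm{Exp}(1)$ | $1+t_0\sqrt m$ | $t_0+M^{-1/2}$ |
| Gamma, shape $a\ge1$ | $m^{(a-1)/(2a+2)}$ | $M^{-1/(a+1)}$ |
| $\mathbb P(\tau>t)=(1+t)^{-\alpha}$, $\alpha>1$ | $m^{(3-\alpha)_+/(2\alpha)}$ | $M^{-1/2+(3-\alpha)_+/(2\alpha)}$ |

Each entry follows by substitution in (2).

- For constant durations, $A_i(\theta/\sqrt m)>0$ forces $\theta>\bar\tau_i\sqrt m$, and twice this value suffices.
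- For the unit exponential, $A(t)=t-1+e^{-t}$ and $B(t)=e^{-t}$, so $1\le\theta(m)\le2$. The shifted law combines this computation with the previous one.
- For the Gamma law, $A(t)\asymp\min(t^{a+1},t)$ and $B$ decays exponentially.
- For the last law, $A(t)\asymp\min(t^2,t)$ and $B(t)\asymp(1+t)^{1-\alpha}$.

**Comparison.** Take $M$ identical unit exponential workers. Up to logarithms, the known times per digit are $\kappa$ for `DAve-RPG`, $1+\kappa/\sqrt M$ for ADSAGA and $\sqrt\kappa$ for synchronous acceleration. For $\kappa\ge12N^2$, the optimal time is $M^{o(1)}\sqrt{\kappa/M}$. The third row shows that a minimum latency $t_0$ limits this gain.

**Trade-off between communication and computation.** Under the conditions of Corollary 1, more than two oracle calls per job can improve the worst-case time by at most $N^{o(1)}$. This holds even though the model charges nothing for the extra calls.

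**Scalability.** With identical exponential workers, `Poll-NAP` uses $M^{1/2+o(1)}\sqrt\kappa$ jobs per digit on average. Up to $M^{o(1)}$, this is the optimal count for a sequential method with no delay, so the speedup is nearly linear in $M$. For the last law of the table, the pace has the same order $M^{-1/2}$ exactly when $\alpha\ge3$.

## 6. Conclusion

For ill-conditioned problems with independent job durations, and with no worker holding more than half of the data, the pace (3) determines the high-accuracy minimax time up to a subpolynomial factor. It accounts for uneven data, unequal machines and both tails of the delay laws, and it can be far smaller than one average job.

The result is theoretical: the factor $\rho^{20}$ is large, and we report no experiments. The time bound also needs known laws and a master whose own work is negligible. It remains open to remove the subpolynomial gap, to treat smaller condition numbers and correlated outages, and to decide whether one gradient per job can attain the same pace.
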